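\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\law}{\overset{Law}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large \textbf{A short proof of the limit theorems for the non-ergodic
fractional Ornstein-Uhlenbeck process with periodic mean}}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ solve $dX_t=(L(t)+\alpha X_t)dt+dB^H_t$, where $\alpha>0$, the
function $L=\sum_{i=1}^p\mu_i\phi_i$ is periodic, and $B^H$ is a fractional
Brownian motion with $\frac12\leq H<1$. We give a short, self-contained proof
of the theorems of Belfadli, Es-Sebaiy and Farah \cite{BEF} on the strong
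consistency and the joint limit law of the least squares estimator of
$(\mu_1,\ldots,\mu_p,\alpha)$. Subtracting a random multiple of
$e^{\alpha t}$ from $X$ leaves a solution of the same equation with bounded
second moments. This yields one almost sure expansion of the estimator, from
which both theorems follow. We also obtain almost sure rates, and we correct
the limiting covariance matrix stated in \cite{BEF} for $H=\frac12$.
\end{abstract}

\noindent{\bf Key words:} Least squares estimator; Explosive
Ornstein-Uhlenbeck process; Fractional Brownian motion; Periodic drift.

\noindent{\bf 2010 AMS Classification Numbers:} 60G15; 60G22; 62F12; 62M09.

\section{Introduction}

Ornstein-Uhlenbeck models are a standard testing ground for statistical
inference from a continuously observed path. Fractional noise gives them long
memory, and a periodic term in the drift accounts for seasonal effects. With
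fractional noise the martingale limit theorems are not directly available,
and the analysis of drift estimators often involves long computations. We
show that in the explosive regime very little computation is needed.

The model is the fractional Ornstein-Uhlenbeck process with periodic mean,
\begin{equation}\label{model}
X_0=0,\qquad dX_t=(L(t)+\alpha X_t)dt+dB_t,\quad t\geq0.
\end{equation}
Here $B=B^H$ is a fractional Brownian motion (fBm) with Hurst index
$\frac12\leq H<1$, and $L=\sum_{i=1}^p\mu_i\phi_i$. The known functions
$\phi_1,\ldots,\phi_p$ are bounded, measurable, $1$-periodic and orthonormal
in $L^2([0,1])$. The parameter $\theta=(\mu,\alpha)$, with
$\mu=(\mu_1,\ldots,\mu_p)\in\R^p$, is estimated from
$\{X_t,0\leq t\leq n\}$ by the least squares estimator (LSE)
$\hat\theta_n=(\hat\mu_n,\hat\alpha_n)$.

Earlier work divides according to the sign of $\alpha$.
\begin{itemize}
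\item Ergodic case, $\alpha<0$. Dehling, Franke and Kott \cite{DFK} proved
strong consistency and asymptotic normality for $H=\frac12$. Fractional noise
was treated by Dehling, Franke and Woerner \cite{DFW} and by Bajja, Es-Sebaiy
and Viitasaari \cite{BEV}.

\item Non-ergodic case, $\alpha>0$. Cauchy-type limits were obtained in
\cite{BEO,EEO} for $L=0$ and in \cite{EE} for constant $L$. For periodic $L$,
the strong consistency of $\hat\theta_n$ and the limit law of
$\left(e^{\alpha n}(\hat\alpha_n-\alpha),n^{1-H}(\hat\mu_n-\mu)\right)$ were
established by Shevchenko and Woerner \cite{SW} for $\frac12<H<1$. Belfadli,
Es-Sebaiy and Farah \cite[Theorems 3.1 and 4.1]{BEF} treat the range
$\frac12\leq H<1$.
\end{itemize}

The proofs in \cite{SW} and \cite{BEF} are the only ones we know for periodic
$L$ and $\alpha>0$. Both invert the design matrix explicitly and estimate the
resulting terms one by one. To handle $\int_0^nX_tdB_t$, the first uses double
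Skorokhod integrals, and the second uses a long sequence of integrations by
parts. Both take their main covariance limits from \cite{BEO,BEV}.

Our aim is a short proof for all $\frac12\leq H<1$ that uses no result from
these papers. We write
\[
X_t=\xi e^{\alpha t}+Y_t,
\]
where $\xi$ is Gaussian and $Y$ solves the differential equation in
\eqref{model} with $\sup_tE[Y_t^2]<\infty$. All remainders are then controlled
by one random variable whose mean is $O(n)$, and the rescaled normal equations
become diagonal in the limit. What is left is to find the limiting covariance
of one Gaussian vector. We need neither Malliavin calculus, nor almost sure
growth bounds for fBm, nor a formula for the inverse matrix. For $H=\frac12$
the limiting covariance of $\sqrt n(\hat\mu_n-\mu)$ is the identity matrix,
which in general is not the matrix stated in \cite{BEF}; see Remark
\ref{remark}.

The two main devices are familiar in discrete time. An explosive
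autoregression is a random exponential plus a stationary solution that depends
on the future; see \cite{BFH} for this decomposition, and Anderson
\cite{Anderson} for the classical limit theory. Its ergodic counterpart is used
in \cite{DFW,BEV}. Rescaling a design matrix so that components with different
growth rates separate is also standard \cite{LW,Nielsen}. As in
\cite{EEO,EE,BEF}, we treat $\int_0^nX_tdX_t$ path by path.

Section 2 derives the almost sure expansion of $\hat\theta_n-\theta$. Strong
consistency is deduced from it in Section 3, and the joint limit law in Section
4. The Appendix recalls the meaning of the integrals.

Throughout, $\alpha>0$, $n$ is a positive integer, and vectors are columns. The
letter $C$ stands for finite deterministic constants that depend only on $H$,
$\theta$ and $\phi:=(\phi_1,\ldots,\phi_p)$.

\section{Almost sure properties}

The LSE is $\hat\theta_n:=Q_n^{-1}P_n$, where
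\[
P_n:=\begin{pmatrix}\int_0^n\phi(t)dX_t\\[3pt] \int_0^nX_tdX_t\end{pmatrix},
\quad
Q_n:=\begin{pmatrix}nI_p&U_n\\ U_n^{\top}&V_n\end{pmatrix},\quad
U_n:=\int_0^n\phi(t)X_tdt,\quad V_n:=\int_0^nX_t^2dt.
\]
We put $\hat\theta_n:=0$ if $Q_n$ is singular; we shall see that, almost
surely, this does not happen for large $n$. The last entry of $P_n$ equals
$\frac12(X_n^2-\kappa n)$, where $\kappa=1$ if $H=\frac12$ (It\^o integral) and
$\kappa=0$ if $H>\frac12$ (Young integral). Set
\begin{equation}\label{GM}
G_n:=\int_0^n\phi(t)dB_t,\qquad
M_n:=\frac12\left(X_n^2-X_0^2-\kappa n\right)-\int_0^nX_t(L(t)+\alpha X_t)dt.
\end{equation}
Since $L=\phi^\top\mu$ and $\int_0^n\phi\phi^\top dt=nI_p$, equation
\eqref{model} gives the usual identity (cf.\ \cite{DFW,SW})
\begin{equation}\label{normal}
P_n-Q_n\theta=\begin{pmatrix}G_n\\ M_n\end{pmatrix}.
\end{equation}

Let $\nu(du):=\alpha e^{-\alpha u}du$ be the exponential law on $(0,\infty)$.
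In the notation of \cite{BEF}, let
\[
A_\infty:=\int_0^\infty e^{-\alpha u}L(u)du
=\frac{\int_0^1e^{-\alpha u}L(u)du}{1-e^{-\alpha}},\qquad
Z_\infty:=\int_0^\infty e^{-\alpha u}B_udu.
\]
The last integral converges absolutely almost surely, because $E|B_u|\leq u^H$.
Put $B^{(n)}_u:=B_n-B_{(n-u)^+}$, and define
\begin{equation}\label{xi-eta}
\begin{aligned}
\xi&:=A_\infty+\alpha Z_\infty=A_\infty+\int B_u\,\nu(du),\\
\eta_n&:=e^{-\alpha n}\int_0^ne^{\alpha t}dB_t
=B_n-\alpha\int_0^ne^{-\alpha u}B_{n-u}du=\int B^{(n)}_u\,\nu(du).
\end{aligned}
\end{equation}
The distance between two independent variables with law $\nu$ again has law
$\nu$. Hence the Gaussian variable $\xi$ has variance
\begin{equation}\label{sigma}
\sigma_H^2:=\frac12\iint\left(u^{2H}+v^{2H}-|u-v|^{2H}\right)\nu(du)\nu(dv)
=\frac12\int u^{2H}\nu(du)=\frac{H\Gamma(2H)}{\alpha^{2H}}.
\end{equation}
In particular, $\xi\neq0$ almost surely.

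\begin{lemma}\label{lemma-as}
Let $\frac12\leq H<1$. Almost surely, as $n\to\infty$,
\[
U_n=O(e^{\alpha n}),\qquad
e^{-2\alpha n}V_n\longrightarrow\frac{\xi^2}{2\alpha},\qquad
e^{-\alpha n}M_n-\xi\eta_n\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Solving the linear equation for $X-B$ gives
$X_t=B_t+\int_0^te^{\alpha(t-s)}(L(s)+\alpha B_s)ds$. The same integral taken
over $(0,\infty)$ equals $\xi e^{\alpha t}$. Therefore
\[
Y_t:=X_t-\xi e^{\alpha t}
=-\int\left(\alpha^{-1}L(t+u)+B_{t+u}-B_t\right)\nu(du).
\]
By Jensen's inequality, $E[Y_t^2]\leq C\int(1+u^{2H})\nu(du)\leq C$ for all
$t\geq0$. So the variable
\[
K_n:=n+Y_0^2+Y_n^2+\int_0^nY_t^2dt
\]
has mean at most $Cn$. Thus $\sum_ne^{-\alpha n}K_n$ has finite mean, and
$e^{-\alpha n}K_n\to0$ almost surely.

The bound $|Y_t|\leq1+Y_t^2$ and the triangle inequality in $L^2([0,n])$ give,
respectively,
\[
|U_n|\leq C\left(|\xi|e^{\alpha n}+K_n\right),\qquad
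\left|\sqrt{V_n}-|\xi|\sqrt{\frac{e^{2\alpha n}-1}{2\alpha}}\right|
\leq\sqrt{K_n}.
\]
This proves the first two claims. For the third, substitute
$X_t=\xi e^{\alpha t}+Y_t$ in \eqref{GM}. The terms in $\xi^2$ cancel, and we
get
\begin{align*}
M_n={}&\xi\left[e^{\alpha n}Y_n-Y_0
-\int_0^ne^{\alpha t}(L(t)+2\alpha Y_t)dt\right]\\
&+\frac12\left(Y_n^2-Y_0^2-\kappa n\right)-\int_0^nY_t(L(t)+\alpha Y_t)dt.
\end{align*}
Since $dY_t=(L(t)+\alpha Y_t)dt+dB_t$, integration by parts shows that the
square bracket equals $\int_0^ne^{\alpha t}dB_t=e^{\alpha n}\eta_n$. This is a
Riemann--Stieltjes identity for each path, so it does not matter that $Y$ is
not adapted. The second line is at most $CK_n$ in absolute value.
\end{proof}

\begin{lemma}\label{lemma-expansion}
Let $\frac12\leq H<1$ and $W_n:=(n^{-H}G_n,\eta_n)$. There are random vectors
$\varepsilon_n$, tending to $0$ almost surely, such that
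\begin{equation}\label{expansion}
\begin{pmatrix}n^{1-H}(\hat\mu_n-\mu)\\ e^{\alpha n}(\hat\alpha_n-\alpha)\end{pmatrix}
=\begin{pmatrix}n^{-H}G_n\\ 2\alpha\eta_n/\xi\end{pmatrix}
+(1+|W_n|)\,\varepsilon_n.
\end{equation}
\end{lemma}

\begin{proof}
Multiply $Q_n$ by $\diag(n^{-H}I_p,e^{-\alpha n})$ on the left and by
$\diag(n^{H-1}I_p,e^{-\alpha n})$ on the right. As $0<H<1$, Lemma
\ref{lemma-as} shows that the resulting matrix satisfies
\[
J_n:=\begin{pmatrix}I_p&n^{-H}e^{-\alpha n}U_n\\
n^{H-1}e^{-\alpha n}U_n^\top&e^{-2\alpha n}V_n\end{pmatrix}
\longrightarrow\begin{pmatrix}I_p&0\\0&\xi^2/(2\alpha)\end{pmatrix}
\quad\text{almost surely.}
\]
The limit is invertible, hence so are $J_n$ and $Q_n$ for large $n$. By
\eqref{normal} and Lemma \ref{lemma-as}, the left side of \eqref{expansion}
then equals
\[
J_n^{-1}\begin{pmatrix}n^{-H}G_n\\ e^{-\alpha n}M_n\end{pmatrix}
=\left[\begin{pmatrix}I_p&0\\0&2\alpha/\xi^2\end{pmatrix}+o(1)\right]
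\begin{pmatrix}n^{-H}G_n\\ \xi\eta_n+o(1)\end{pmatrix}.
\]
Multiplying out gives \eqref{expansion}.
\end{proof}

\section{Strong consistency}

The expansion gives consistency together with a rate.

\begin{theorem}\label{thm-consistency}
Let $\frac12\leq H<1$. Almost surely, $\hat\theta_n\to\theta$ as $n\to\infty$.
More precisely, almost surely,
\[
\hat\mu_n-\mu=O\left(n^{H-1}\sqrt{\log n}\right),\qquad
\hat\alpha_n-\alpha=O\left(e^{-\alpha n}\sqrt{\log n}\right).
\]
\end{theorem}

\begin{proof}
We have $E[\eta_n^2]\leq\int u^{2H}\nu(du)$ by \eqref{xi-eta}, and
$E|G_n|^2\leq CE[B_n^2]=Cn^{2H}$ by \eqref{isometry}. So the coordinates of
$W_n$ are centered Gaussian variables whose variances are bounded by a constant
$c^2$. Each exceeds $2c\sqrt{\log n}$ in absolute value with probability at
most $2n^{-2}$. By the Borel--Cantelli lemma, $W_n=O(\sqrt{\log n})$ almost
surely. Now apply \eqref{expansion}.
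\end{proof}

\section{Asymptotic distribution}

By \eqref{expansion}, it remains to study a Gaussian vector. Let
$m:=\int_0^1\phi(t)dt$ and
\begin{equation}\label{D}
D:=\begin{cases}
mm^\top=\left(\int_0^1\int_0^1\phi_i(x)\phi_j(y)dxdy\right)_{1\leq i,j\leq p}
&\text{if }\frac12<H<1,\\[6pt]
I_p&\text{if }H=\frac12.
\end{cases}
\end{equation}

\begin{lemma}\label{lemma-gauss}
Let $\frac12\leq H<1$, and let $N_1\sim\mathcal N(0,\sigma_H^2)$,
$N_2\sim\mathcal N(0,D)$ and $B$ be independent. As $n\to\infty$,
\[
\left(\xi,\eta_n,n^{-H}G_n\right)\law(\xi,N_1,N_2).
\]
\end{lemma}

\begin{proof}
All these vectors are Gaussian with mean $(A_\infty,0,0)$, so we only need the
limits of the covariances. We use formula \eqref{isometry}, whose kernel for
$H>\frac12$ is $k(s,t)=H(2H-1)|s-t|^{2H-2}$.

\emph{The pair $(\xi,\eta_n)$.} Fix $u,v>0$. For $n>u+v$,
\[
E\big[B^{(n)}_uB^{(n)}_v\big]=E[B_uB_v],\qquad
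0\leq E\big[B_uB^{(n)}_v\big]\leq uv\,(n-u-v)^{2H-2}.
\]
Indeed, \eqref{isometry} is invariant under the reflection $t\mapsto n-t$, and
the intervals $[0,u]$ and $[n-v,n]$ are at distance $n-u-v$. For every $n$,
both expectations are at most $(uv)^H$ in absolute value, by the
Cauchy--Schwarz inequality. Integrate them against $\nu(du)\nu(dv)$. By
\eqref{xi-eta}, \eqref{sigma} and dominated convergence,
$E[\eta_n^2]\to\sigma_H^2$ and $E[\xi\eta_n]\to0$.

\emph{Covariances with $G_n$.} For $0\leq a\leq b$,
\[
\big|E[(B_b-B_a)G_n]\big|\leq C(b-a)\,n^{2H-1}.
\]
For $H=\frac12$ this is immediate from \eqref{isometry}. For $H>\frac12$ it
follows from the bound
$\int_0^nk(s,t)dt\leq2\int_0^nk(0,t)dt=2Hn^{2H-1}$, valid for every $s$. Both
$B_u$ and $B_u^{(n)}$ are increments over intervals of length at most $u$.
Integrating against $\nu(du)$, we find that $E[\xi\,n^{-H}G_n]$ and
$E[\eta_n\,n^{-H}G_n]$ are $O(n^{H-1})$, so they tend to $0$.

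\emph{The covariance matrix of $G_n$.} If $H=\frac12$, then
$E[G_nG_n^\top]=\int_0^n\phi\phi^\top dt=nI_p$. If $H>\frac12$, a change of
variables gives
\[
n^{-2H}E[G_nG_n^\top]=\int_0^1\!\!\int_0^1\phi(nx)\phi(ny)^\top k(x,y)\,dxdy.
\]
Its limit, computed in \cite{BEV} by summing over periods, follows from
Fej\'er's classical argument. For every $f\in L^1([0,1]^2)$,
\[
\int_0^1\!\!\int_0^1\phi(nx)\phi(ny)^\top f(x,y)\,dxdy\longrightarrow
mm^\top\int_0^1\!\!\int_0^1f(x,y)\,dxdy.
\]
This holds for indicators of rectangles, since periodicity gives
$\int_a^b\phi(nx)dx=(b-a)m+O(1/n)$. It extends to all $f$ by linearity and
density, since $\phi$ is bounded. Take $f=k$, whose integral is $E[B_1^2]=1$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm-law}
Let $\frac12\leq H<1$. Let $N_1\sim\mathcal N(0,\sigma_H^2)$,
$N_2\sim\mathcal N(0,D)$ and $B$ be independent, with
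$\sigma_H^2=H\Gamma(2H)/\alpha^{2H}$ and $D$ given by \eqref{D}. As
$n\to\infty$,
\[
\left(e^{\alpha n}(\hat\alpha_n-\alpha),\;n^{1-H}(\hat\mu_n-\mu)\right)\law
\left(\frac{2\alpha N_1}{A_\infty+\alpha Z_\infty},\;N_2\right).
\]
In particular, each of the two components converges in law to the
corresponding component of the limit.
\end{theorem}

\begin{proof}
By Lemma \ref{lemma-gauss} the sequence $W_n$ is tight, so the last term of
\eqref{expansion} tends to $0$ in probability. Since $P(\xi=0)=0$, the same
lemma and the continuous mapping theorem give
\[
\left(2\alpha\eta_n/\xi,\;n^{-H}G_n\right)\law\left(2\alpha N_1/\xi,\;N_2\right).
\]
As $\xi=A_\infty+\alpha Z_\infty$, Slutsky's theorem finishes the proof.
\end{proof}

\begin{remark}\label{remark}
For $H>\frac12$, Theorem \ref{thm-law} is exactly \cite[Theorem 4.1]{BEF}. For
$H=\frac12$, that theorem is also stated with $D=mm^\top$, but the computation
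in \cite{BEV} on which it relies assumes $H>\frac12$. The change made in
\eqref{D} is necessary. For example, if $p=1$ and
$\phi_1(t)=\sqrt2\cos(2\pi t)$, then $m=0$, whereas $n^{-1/2}G_n$ is standard
normal for every $n$ and $\sqrt n(\hat\mu_n-\mu)\law\mathcal N(0,1)$. The
matrices $mm^\top$ and $I_p$ agree only when $p=1$ and $\phi_1$ is almost
everywhere constant.
\end{remark}

\section{Appendix}

We collect the standard facts on integration used above; see \cite[Chapter
5]{Nualart}. The fBm $B$ is a centered Gaussian process with continuous paths
and covariance $E[B_sB_t]=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$. For bounded
measurable functions $f,g$ on $[0,n]$, the Wiener integrals satisfy
\begin{equation}\label{isometry}
E\left[\int_0^nf\,dB\int_0^ng\,dB\right]=
\begin{cases}
\displaystyle\int_0^nf(t)g(t)dt&\text{if }H=\frac12,\\[10pt]
\displaystyle H(2H-1)\int_0^n\!\!\int_0^nf(s)g(t)|s-t|^{2H-2}dsdt
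&\text{if }H>\frac12.
\end{cases}
\end{equation}
For step functions this restates the covariance of $B$. In general,
$\int_0^nf\,dB$ is the $L^2(\Omega)$ limit of the integrals of uniformly
bounded step functions that converge to $f$ almost everywhere. These integrals
and $Z_\infty$ lie in the closed linear span of $B$, so they are jointly
Gaussian. The same approximation defines the statistic
\[
\int_0^nf(t)dX_t=\int_0^nf(t)(L(t)+\alpha X_t)dt+\int_0^nf(t)dB_t.
\]

If $f$ is H\"older continuous of order greater than $1-H$, its
Riemann--Stieltjes sums against $B$ converge pathwise to the Young integral
\cite{Young}, and in $L^2(\Omega)$ to the Wiener integral. The two integrals
therefore agree almost surely. In particular, $\int_0^ne^{\alpha t}dB_t$ may be
integrated by parts.

Finally, for $H=\frac12$ It\^o's formula gives
$\int_0^nX_tdX_t=\frac12(X_n^2-n)$. For $H>\frac12$, the paths of $X$ are
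locally H\"older continuous of some order greater than $\frac12$, because $X-B$
is locally Lipschitz. The Young integral $\int_0^nX_tdX_t$ then exists and
equals $\frac12X_n^2$.

\end{document}
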